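# A Short Proof of Polarization Based Recovery from Time-Frequency Structured Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We consider noiseless phaseless measurements with respect to a Gabor frame with a random window, supplemented by polarization measurements along a random set of frequency differences. Salanevich and Pfander showed that, with twelve time shifts and with high probability, phase propagation recovers every signal in $\mathbb{C}^M$, up to a global phase, from $O(M\log M)$ such measurements. We give a short, self-contained proof for the same measurements and the same algorithm. The argument principle replaces the full spark theorem, while one exponential moment and one edge count replace the results on expander graphs.**

## I. INTRODUCTION

A detector in a diffraction experiment registers the intensity of a wave, but not its phase. In finite dimensions, this leads to the *phase retrieval* problem: given a frame $\Phi$ of $\mathbb{C}^M$, find $x\in\mathbb{C}^M$ from the numbers $|\langle x,\varphi\rangle|$, $\varphi\in\Phi$. Multiplying $x$ by a unimodular constant does not change these numbers, so $x$ is sought up to a global phase.

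Alexeev, Bandeira, Fickus and Mixon [2] introduced the polarization method for this problem. Bandeira, Chen and Mixon [5] adapted it to masked Fourier transforms, and Salanevich and Pfander [11] to Gabor frames. The main result of [11] concerns a random window, twelve time shifts and a random set of frequency differences. It states that, with high probability, every signal can be recovered from $O(M\log M)$ noiseless measurements.

The proof, written out in [9, Theorem 3.4] and extended in [10], rests on three outside results. The first is that generic Gabor frames are full spark. This was shown in [7] for prime $M$ and in [8] for all $M$, by isolating a monomial in the expansion of a determinant. The second is a two-sided spectral gap estimate for a random graph [5, Lemmas 5–8 and Theorem 9], in the spirit of Alon and Roichman [4]. The third is a lemma on the components of a damaged expander [6].

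We keep the outline of that proof: few frame coefficients vanish, and the measurement graph survives their removal. We use none of the three results, because weaker statements with short direct proofs are enough.

- It suffices that any $M+1$ frame vectors span. This follows by counting the zeros of a Laurent series in an annulus, and no determinant is expanded.
- It suffices to have a one-sided bound on cosine sums, relative to the size of the random set. One exponential moment gives this bound. We need no lower tail estimate for that size, and no control of the overlap between the set and its negative.
- Summing Parseval's identity over all components then yields a large component directly.

The spanning property of the periodized Gaussian, and the idea of proving it by counting zeros, are due to Abreu, Balazs, Holighaus, Luef and Speckbacher [1, Theorem 3]. They work within a theory of the short-time Fourier transform on flat tori, whereas we derive the part we need from a single identity. We pass from one window to almost all windows as in [7]. The exponential moment is Chernoff's method, and our use of Parseval's identity is the computation behind the expander mixing lemma [3]. The contribution of this note is the resulting short proof.

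Section II recalls the algorithm and reduces its correctness to two conditions. Section III verifies them for time-frequency structured measurements.

## II. RECOVERY BY POLARIZATION

Let $\Phi_V=\{\varphi_\lambda\}_{\lambda\in V}\subset\mathbb{C}^M$, let $G=(V,E)$ be a graph, and put $\omega=e^{2\pi i/3}$. Inner products are linear in the first argument, and we write $a_\lambda=\langle x,\varphi_\lambda\rangle$. We take phaseless measurements of $x$ with respect to $\Phi_V$ and
$$\Phi_E=\{\varphi_\lambda+\omega^t\varphi_\mu\}_{\{\lambda,\mu\}\in E,\ t\in\{0,1,2\}}.$$
Exchanging $\lambda$ and $\mu$ only permutes the three measurements of an edge, so there are $|V|+3|E|$ measurements in total. They determine relative phases through the following identity from [2].

**Lemma II.1.** *For all $\lambda,\mu\in V$,*
$$\overline{a_\lambda}\,a_\mu=\frac13\sum_{t=0}^2\omega^t\,|\langle x,\varphi_\lambda+\omega^t\varphi_\mu\rangle|^2 .$$

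*Proof.* The squared modulus equals $|a_\lambda|^2+|a_\mu|^2+\omega^t a_\lambda\overline{a_\mu}+\omega^{-t}\overline{a_\lambda}a_\mu$, and $\sum_t\omega^t=\sum_t\omega^{2t}=0$. ∎

The noiseless reconstruction procedure of [9], [11] is as follows.

ALGORITHM 1 (PHASE PROPAGATION):

1) Input: the phaseless measurements with respect to $\Phi_V\cup\Phi_E$.
2) Delete from $G$ all vertices with $|a_\lambda|=0$. If no vertex remains, return $0$.
3) Choose a largest connected component $\Gamma$ and a vertex $\lambda_0\in\Gamma$. Set $c_{\lambda_0}=|a_{\lambda_0}|$.
4) Along a spanning tree of $\Gamma$, pass from $\lambda$ to its neighbor $\mu$ by setting $c_\mu=c_\lambda\,\overline{a_\lambda}a_\mu/|a_\lambda|^2$, using Lemma II.1.
5) Output: the solution $y$ of $\langle y,\varphi_\lambda\rangle=c_\lambda$, $\lambda\in\Gamma$, computed with a dual frame of $\{\varphi_\lambda\}_{\lambda\in\Gamma}$.

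**Lemma II.2.** *Suppose that*

*(i) any $M+1$ vectors of $\Phi_V$ span $\mathbb{C}^M$;*

*(ii) deleting any set of at most $M$ vertices from $G$ leaves a component with more than $M$ vertices.*

*Then Algorithm 1 returns every $x\in\mathbb{C}^M$ up to a global phase.*

*Proof.* The case $x=0$ is settled in step 2. If $x\ne0$, then at most $M$ coefficients $a_\lambda$ vanish, by (i). Hence $|\Gamma|>M$ by (ii), and $\{\varphi_\lambda\}_{\lambda\in\Gamma}$ spans, again by (i). Induction along the tree gives $c_\lambda=\theta a_\lambda$ on $\Gamma$, where $\theta=|a_{\lambda_0}|/a_{\lambda_0}$. So the unique solution in step 5 is $\theta x$. ∎

## III. POLARIZATION FOR GABOR MEASUREMENTS

We regard vectors in $\mathbb{C}^M$, $M\ge2$, as $M$-periodic functions on $\mathbb{Z}$. For $(k,\ell)\in\mathbb{Z}_M\times\mathbb{Z}_M$, the *time-frequency shift* of a window $\zeta$ is
$$\big(\pi(k,\ell)\zeta\big)(m)=e^{2\pi i\ell m/M}\zeta(m-k).$$

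### A. The window

We assume that the coordinates $\zeta(0),\dots,\zeta(M-1)$ are independent random variables without atoms. This includes the window of [11], whose coordinates are uniform on the unit circle. Since scaling does not affect spans, the results also hold for the window of [9], a normalized complex Gaussian vector.

**Lemma III.1.** *Almost surely, any $M+1$ of the vectors $\pi(\lambda)\zeta$, $\lambda\in\mathbb{Z}_M\times\mathbb{Z}_M$, span $\mathbb{C}^M$.*

*Proof.* We first check the spanning property for the single window
$$g(m)=\sum_{n\equiv m \ (\mathrm{mod}\ M)}2^{-n^2}.$$
For $x\neq0$, the Laurent series
$$f(z)=\sum_{n\in\mathbb{Z}}x(n)\,2^{-n^2}z^n$$
defines a holomorphic function on $\mathbb{C}\setminus\{0\}$ that is not identically zero. For $0\le k,\ell<M$,
$$\langle x,\pi(k,\ell)g\rangle=\sum_{n\in\mathbb{Z}}x(n)\,2^{-(n-k)^2}e^{-2\pi i\ell n/M}=2^{-k^2}f\big(4^ke^{-2\pi i\ell/M}\big).\tag{1}$$
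Replacing $n$ by $n+M$ in the series for $f(4^Mz)$ gives
$$f(4^Mz)=2^{M^2}z^Mf(z).\tag{2}$$

Choose $r\in(1/4,1)$ so that $f$ has no zero on the circle $|z|=r$. By (2), it has none on $|z|=4^Mr$ either, and its winding number along the outer circle exceeds that along the inner circle by $M$. By the argument principle, $f$ has exactly $M$ zeros between the two circles, counted with multiplicity. The $M^2$ points in (1) are distinct and lie between these circles. Thus no $x\neq0$ is orthogonal to $M+1$ of the vectors $\pi(\lambda)g$, which is the spanning property for $g$.

Now fix $M+1$ indices $\lambda$. Some $M\times M$ minor of the matrix with columns $\pi(\lambda)\zeta$ is nonzero at $\zeta=g$, so it is a nonzero polynomial in the coordinates of $\zeta$. Such a polynomial is almost surely nonzero. Indeed, its leading coefficient in the last variable is almost surely nonzero by induction on the number of variables, and the last variable then almost surely misses the finitely many roots. There are finitely many choices of the indices, so the lemma follows. ∎

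### B. The measurement graph

We use the construction of [11]. Let $F\subset\mathbb{Z}_M$ be any set of $K$ time shifts, let $V=F\times\mathbb{Z}_M$, and let $\varphi_\lambda=\pi(\lambda)\zeta$. Fix $b>0$ with $p=b\log M/M\le1$, where $\log$ is the natural logarithm. Form $B\subset\mathbb{Z}_M$ by including each element independently with probability $p$, and put
$$D=B\setminus\{0\},\qquad C=D\cup(-D).$$
Vertices $(k,\ell)$ and $(k',\ell')$ are adjacent in $G$ when $\ell'-\ell\in C$. Every vertex has degree $K|C|$, so $|E|=\frac12K^2M|C|$.

Apart from its size, the only property of $B$ that we need is
$$\sum_{d\in D}\cos\frac{2\pi jd}{M}<\frac{|D|}{2}\qquad\text{for all } j\in\mathbb{Z}_M\setminus\{0\}.\tag{3}$$
Since the inequality is strict, it forces $D\ne\emptyset$.

**Lemma III.2.** *With probability at least $1-M^{1-b/9}$, condition (3) holds and $|B|<2b\log M$.*

*Proof.* For any real function $h$ on $\mathbb{Z}_M$, independence and the inequality $1+u\le e^u$ give
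$$\mathbb{E}\,2^{\sum_{m\in B}h(m)}=\prod_{m\in\mathbb{Z}_M}\big(1+p(2^{h(m)}-1)\big)\le\exp\Big(p\sum_{m\in\mathbb{Z}_M}(2^{h(m)}-1)\Big).\tag{4}$$

Fix $j\neq0$ and take $h(m)=\cos(2\pi jm/M)-\frac12$. By convexity, $2^u\le(5+3u)/4$ on $[-1,1]$. The cosines sum to zero over $\mathbb{Z}_M$, so
$$\sum_{m\in\mathbb{Z}_M}2^{h(m)}\le\frac{5M}{4\sqrt2}<\frac{8M}{9}.$$
Hence (4) is at most $e^{-pM/9}=M^{-b/9}$. By Markov's inequality, $\sum_{m\in B}h(m)<0$ except with probability at most $M^{-b/9}$. As $h(0)>0$, this implies $\sum_{d\in D}h(d)<0$, which is (3) for this $j$.

With $h\equiv1$, (4) reads $\mathbb{E}\,2^{|B|}\le M^b$. Thus $|B|\ge2b\log M$ has probability at most $M^{b(1-\log4)}\le M^{-b/9}$. A union bound over these $M$ events finishes the proof. ∎

**Lemma III.3.** *Suppose that $K\ge4$ and that (3) holds. Then deleting any set of at most $M$ vertices from $G$ leaves a component with at least $\frac{K(K-3)}{K-1}M$ vertices.*

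*Proof.* Let $S$ be the set of remaining vertices, so that $|S|\ge(K-1)M$, and let $s$ be the size of its largest component. Draw an arrow from $(k,\ell)$ to $(k',\ell')$ whenever $\ell'-\ell\in D$. For $A\subset V$, let $N(A)$ be the number of arrows with both ends in $A$.

Each vertex is the tail of $K|D|$ arrows and the head of $K|D|$ arrows. Discarding from the arrows that start in $S$ those that end at a deleted vertex, we get
$$N(S)\ge K|D|\,(|S|-M)\ge K|D|\,|S|\,\frac{K-2}{K-1}.\tag{5}$$

For $A\subset V$, let $w(\ell)\le K$ be the number of vertices of $A$ with second coordinate $\ell$, and let $\hat w(j)=\sum_\ell w(\ell)e^{-2\pi ij\ell/M}$. Then $\hat w(0)=|A|$ and $\sum_j|\hat w(j)|^2=M\sum_\ell w(\ell)^2\le MK|A|$. By Parseval's identity and (3),
$$
\begin{aligned}
N(A)&=\sum_{d\in D}\sum_{\ell}w(\ell)w(\ell+d)=\frac1M\sum_j|\hat w(j)|^2\sum_{d\in D}\cos\frac{2\pi jd}{M}\\
&\le\frac{|D|}{2M}\Big(|\hat w(0)|^2+\sum_j|\hat w(j)|^2\Big)\le\frac{|D|\,|A|}{2}\Big(\frac{|A|}{M}+K\Big).
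\end{aligned}
$$

Every arrow is an edge of $G$, so an arrow within $S$ lies within one component. Summing the last bound over the components $A$ of $S$ gives
$$N(S)\le\frac{|D|\,|S|}{2}\Big(\frac sM+K\Big).$$
Comparing with (5), we obtain $\frac sM\ge\frac{2K(K-2)}{K-1}-K=\frac{K(K-3)}{K-1}$. ∎

### C. The recovery guarantee

**Theorem III.4.** *Let $4\le K\le M$ and $b>9$, with $b\log M\le M$. Let $F\subset\mathbb{Z}_M$ be any set of $K$ time shifts, and construct $\zeta$, $C$, $\Phi_V$ and $\Phi_E$ as above. Then, with probability at least $1-M^{1-b/9}$, we have $|C|<4b\log M$, and Algorithm 1 reconstructs every $x\in\mathbb{C}^M$, up to a global phase, from its*
$$KM+\tfrac32K^2M|C|\ \le\ M+3K^2M|C|$$
*noiseless phaseless measurements with respect to $\Phi_V\cup\Phi_E$.*

*In particular, for $K=12$ and $b=144$, the number of measurements is $O(M\log M)$ and every signal is recovered, with probability at least $1-M^{-15}$.*

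*Proof.* With the stated probability, the conclusions of Lemmas III.1 and III.2 both hold, and neither involves $x$. The first gives condition (i) of Lemma II.2. The second, together with Lemma III.3, gives condition (ii), because $K(K-3)>K-1$ for $K\ge4$. So Algorithm 1 recovers every signal. Finally, $1\le|C|\le2|B|<4b\log M$, and the number of measurements is $|V|+3|E|=KM+\frac32K^2M|C|$. ∎

The case $K=12$, $b=144$ contains [11, Theorem III.4], where $F$ is a subgroup, and [9, Theorem 3.4], where $F$ is arbitrary. The assumption $b\log M\le M$ only says that $p$ is a probability, as the construction requires. The threshold $K>3$ also appears in [10], under a hypothesis on Fourier bias.
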